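# Learning Read-Once Formulas over an Arbitrary Finite Basis from Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Read-once formulas over any finite set of gates can be learned with queries, but learning them from random examples has been understood only for special gates. We determine the statistical query complexity of this problem under product distributions for every finite basis containing AND, OR, NOT and the constants, up to a polynomial change in the number of variables and a logarithmic factor in the exponent. The upper bound comes from an algorithm that is told neither the tree nor the gates in it. When the gates are unate it runs in polynomial time at any depth, even if the gates are probabilistic. A finite test on single gates gives a dichotomy for fan-in three: multiplexers can be learned in quasipolynomial time, while not-all-equal gates cannot be learned with quasipolynomially many statistical queries. We also exhibit a basis whose complexity is $\exp(2^{\Theta(\sqrt{\log n})})$.

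## 1 Introduction

A hierarchical computation presents two obstacles to a learner. Its intermediate values are not recorded, and neither is the way its inputs are grouped. Read-once formulas, in which each variable and each gate feeds only one other gate, are the simplest setting with both obstacles. A learner with membership and equivalence queries can overcome them for arbitrary gates of bounded fan-in (Bshouty, et al., 1995). A learner confined to random examples from an arbitrary distribution faces cryptographic hardness already for AND and OR (Kearns, et al., 1987; Kearns and Valiant, 1994).

Between these cases lies learning from random examples under a product distribution, where progress has come one basis at a time. Schapire (1994) treats AND, OR and NOT, together with probabilistic versions of them. Goldman, et al. (1993) treat majority formulas and NAND formulas of logarithmic depth under particular distributions. Marchand and Hadjifaradji (1995) treat threshold gates with weights in $\{-1,0,1\}$ at constant depth. Malach and Shalev-Shwartz (2019) assume a known tree and a correlation between each influential gate and the label. Classifications over all bases exist for distribution-free learning of formulas that may repeat variables (Dalmau, 1999; ten Cate, 2026). We know of none for the read-once problem, nor of a polynomial algorithm for general monotone gates.

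We show that a single quantity governs the problem for every finite basis: how well a balanced formula can avoid correlating with small sets of uniform bits. The main difficulty is to recover a tree of unbounded depth when some groupings of variables are almost, but not exactly, correct. We describe an algorithm that accepts such groupings and whose errors add, rather than multiply, from one level to the next.

## 2 The Set-Up

### 2.1 Definitions

**Definition 1 (Basis)** *A basis $\mathcal B$ is a finite set of Boolean gates containing AND, OR, NOT and the constants. Its largest fan-in is $k$. A subgate is obtained by fixing some inputs of a gate, possibly none. A formula is a tree of gates whose nonconstant leaves are distinct variables.*

We identify a function on $\{0,1\}^n$ with its multilinear polynomial. A *read-once polynomial of fan-in $k$* is computed by such a tree whose gates are arbitrary real multilinear polynomials in at most $k$ inputs. This class is closed under fixing a variable and under an affine change of a variable.

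Let the bits $x_i$ be independent, with means $p_i$ and variances $v_i$. Put

$$C_T(F)=E\Big[F\prod_{i\in T}(x_i-p_i)\Big]=\partial_TF(p)\prod_{i\in T}v_i,\qquad \mathrm{Inf}_i(F)=v_i\,E[(\partial_iF(x))^2].$$

**Definition 2 (Signal)** *The signal of $f$ is $s_n(f)=\max_{T\ne\emptyset}n^{-|T|}|C_T(f)|$. Let $\kappa(n)$ be the largest value of $\log_2(1/s_n(f))$, under the uniform distribution, among formulas over $\mathcal B$ with at most $n$ variables and mean in $[1/3,2/3]$.*

The function $\kappa$ is nondecreasing and at least $\log_2 n$.

We use three elementary facts. Let $f=G(g_1,\dots,g_m)$, where the $g_u$ are nonconstant Boolean functions of disjoint variables, with vector of means $P$. Let $T_u$ be the part of $T$ under $g_u$, and let $U=\{u:T_u\neq\emptyset\}$. Then

$$C_T(f)=\partial_UG(P)\prod_{u\in U}C_{T_u}(g_u)=C_U(G)\prod_{u\in U}\frac{C_{T_u}(g_u)}{\mathrm{Var}\,g_u},\tag{1}$$

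where $C_U(G)$ is taken at $P$. For Boolean $g$ and $i\in T$, conditioning on $g$ or on $x_i$ gives

$$|C_T(g)|\le\min(\mathrm{Var}\,g,\;v_i).\tag{2}$$

Finally, expanding a function $F$ of $m$ bits in centered monomials, and using $E|x_i-p_i|=2v_i$, gives

$$E|F|\le 3^m\max_T|C_T(F)|.\tag{3}$$

### 2.2 Assumptions

- Examples come from an unknown product distribution on $n\ge2$ bits. The means may be arbitrarily close to 0 or 1. A bit of variance zero is treated as a constant.
- The learner must reach error $\epsilon$ with probability $2/3$. Its hypothesis need not be a formula over $\mathcal B$.
- A *statistical query* of tolerance $\tau$ returns, within $\tau$, the expectation of a $[-1,1]$-valued function of a labeled example (Kearns, 1998). Our algorithms use examples only in this way. Our lower bounds are for this model.

Implicit constants, and constants written $c$ or $K$, may depend on $\mathcal B$. The exponents $O(k^2)$ have absolute constants. In proofs, constant subformulas are absorbed into subgates.

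## 3 What low-degree coefficients determine

In this section $\|\cdot\|$ is the Euclidean norm of a polynomial's coefficients, which is its $L_2$ norm when the variables are independent and standardized. We write $e_{\le d}$ for the part of $e$ of degree at most $d$, and fix $d=3k^2$.

**Lemma 1** *Let $F$ be a read-once polynomial of fan-in $k$ with $\|F\|\le2$, all of whose linear coefficients have magnitude at least $\sigma$. For a nonempty set $J$ of at most $k$ variables, write $F=\sum_{T\subseteq J}x^TF_T$, where the $F_T$ do not involve $J$. Every linear combination $e$ of the $F_T$ satisfies*

$$\|e\|\le(2/\sigma)^{2k+d}\,\|e_{\le d}\|.$$

*Proof.* Normalize every subformula to have constant term 0 and norm 1, absorbing the affine changes into its parent, or into an affine map at the output. If a subformula $g$ contains $x_i$, then $F=A+Bg$, where $A$ and $B$ involve no variable of $g$, and $\|B\|\le2$. Hence the coefficient of $x_i$ in $g$ has magnitude at least $\sigma/2$.

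Replace each maximal subformula disjoint from $J$ by a new variable. This preserves norms. By choosing one leaf in each such subformula, we see that it increases $\|e_{\le d}\|$ by a factor of at most $(2/\sigma)^d$.

The part of the tree joining $J$ to the root has at most $k-1$ branching gates. The rest of it consists of at most $2k-1$ paths. Each path computes a map $y\mapsto\alpha+\beta y$, where $\alpha$ and $\beta$ are polynomials in the variables hanging from that path. We claim that every $w\in\mathrm{span}(1,\alpha,\beta)$ satisfies

$$\|w\|\le(2/\sigma)\|w_{\le k}\|.\tag{4}$$

From the bottom, the gates of the path are $y\mapsto a_l(z_l)+b_l(z_l)y$, where $z_l$ is a list of fewer than $k$ variables. The normalization gives $\|b_l\|\le1$ and $\prod_l|b_l(0)|\ge\sigma/2$.

Group the nonconstant monomials of $w$ by the lowest level $l$ from which they contain a variable. Group $l$ is the difference between $w$ with $z_1,\dots,z_{l-1}$ set to zero and $w$ with $z_1,\dots,z_l$ set to zero. It therefore has the form $r_l(z_l)\prod_{j>l}b_j(z_j)$, and its norm is at most $\|r_l\|$. Its monomials in $z_l$ alone have norm $\|r_l\|\prod_{j>l}|b_j(0)|\ge(\sigma/2)\|r_l\|$. Summing squares proves (4).

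Now $F$ is affine in each pair $(\alpha,\beta)$. So $e$ lies in the tensor product of the spaces $\mathrm{span}(1,\alpha,\beta)$ and the space of multilinear polynomials in the at most $k^2$ variables hanging from branching gates. Truncate each path factor to degree $k$. Smallest singular values multiply under tensor products, so this retains at least a fraction $(\sigma/2)^{2k}$ of the norm. What remains has degree at most $d$. ∎

## 4 An algorithm for learning read-once formulas

### 4.1 Clustering and substitution

Let the conditional mean $F$ of a binary label be a read-once polynomial of fan-in $k$. Estimate the covariances $C_i(F)$, and keep a set $H$ that contains every $i$ with $|C_i|\ge\sigma$ and no $i$ with $|C_i|<\sigma/2$.

Let $\chi_i=(x_i-p_i)/\sqrt{v_i}$, and let $c(T)$ be the coefficient of $\prod_{i\in T}\chi_i$ in $F$. Then $|c(i)|\ge\sigma$ and $v_i\ge\sigma/2$ on $H$. Obtain estimates $\tilde c(T)$, accurate to $\tau$, for all $T\subseteq H$ with $|T|\le k+d$. The procedure is:

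1. Set $R=H$, and set $u_i=\chi_i$ for $i\in H$.
2. While $|R|>1$, find $J\subseteq R$ with $2\le|J|\le k$, and $a\in J$, such that
$$|\tilde c(T\cup U)\,\tilde c(a)-\tilde c(T)\,\tilde c(U\cup\{a\})|\le6\tau\tag{5}$$
for all nonempty $T\subseteq J$ and all $U\subseteq R\setminus J$ with $|U|\le d$. Put $g_T=\tilde c(T)/\tilde c(a)$. Replace $u_a$ by $\sum_{\emptyset\ne T\subseteq J}g_T\prod_{i\in T}u_i$, and delete $J\setminus\{a\}$ from $R$.
3. Return $\tilde c(\emptyset)+\sum_{a\in R}\tilde c(a)u_a$.

The expressions in (5) are tetrad differences. Silva, et al. (2003) use vanishing tetrads of covariances to group the indicators of a latent variable, whatever the relations among the latents. Here they group the inputs of a gate. Every test refers to the original coefficients, and none refers to the constructed functions $u_i$.

**Theorem 1** *Suppose that every variable with $\mathrm{Inf}_i(F)\ge\epsilon^2/(4n)$ has $|C_i(F)|\ge\sigma$. With $\tau=(\sigma\epsilon/n)^{O(k^2)}$, the procedure returns $h$ with $E(h-F)^2\le\epsilon^2$, using time and examples $(n/\sigma\epsilon)^{O(k^2)}$.*

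*Proof.* Let $F^R$ be $F$, written in the $\chi_i$, with the variables outside $R$ set to zero. By Parseval's identity,

$$\|F-F^H\|^2\le\sum_{i\notin H}\mathrm{Inf}_i(F)\le\epsilon^2/4.$$

Whatever choices have been made, $F^R$ is exactly a read-once polynomial of fan-in $k$. Let $J$ be the set of variables under a lowest gate having at least two members of $R$ beneath it. Then $|J|\le k$ and $F^R=A+Bg(\chi_J)$, where $A$ and $B$ do not involve $J$. The true tetrad differences for $J$ vanish, so step 2 never gets stuck.

We show by induction that each step changes $\Phi=F^R((u_i)_{i\in R})$ by at most $\epsilon/(4n)$ in norm. Initially $\Phi=F^H$, so we may assume $\|\Phi\|\le2$.

The $u_i$ have disjoint variables and mean zero. The coefficient of $\chi_i$ in $u_i$ is always 1, so $\nu_i=\|u_i\|\ge1$. Consider the rescaled polynomial $F'(z)=F^R((\nu_iz_i)_{i\in R})$. It has the same norm as $\Phi$, and its linear coefficients are $\nu_ic(i)$. Hence $\nu_i\le2/\sigma$, and Lemma 1 applies to $F'$.

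Let $J,a$ be any choice that passes (5). Then

$$|c(T\cup U)-g_T\,c(U\cup\{a\})|=O(\tau/\sigma)$$

for all tested $T,U$. The step decreases $\Phi$ by

$$\sum_{\emptyset\ne T\subseteq J}\Big(\prod_{i\in T}u_i\Big)\big(F^R_T-g_TF^R_{\{a\}}\big)(u).$$

Term $T$ has the same norm as

$$e=F'_T-g_T\,\nu_a^{-1}\Big(\prod_{i\in T}\nu_i\Big)F'_{\{a\}}.$$

Each coefficient of $e_{\le d}$ is at most $(2/\sigma)^{k+d}O(\tau/\sigma)$ in magnitude. Lemma 1 bounds the total change by $(n/\sigma)^{O(k^2)}\tau$, which completes the induction. Step 3 adds an error $O(\tau/\sigma)$.

The learner uses estimates of the $p_i$ in forming $\chi_i$. Changing each $\chi_i$ affinely by $\delta\le1/n$ changes a multilinear polynomial by $O(n\delta)$ times its norm, so accuracy $(\sigma\epsilon/n)^{O(k^2)}$ suffices here too. There are $n^{O(k^2)}$ estimates and tests. ∎

Call a probabilistic gate *unate* if its probability of returning 1 is increasing or decreasing in each input. Different gates use independent randomness.

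**Corollary 1** *For any tree of deterministic or probabilistic unate gates of fan-in at most $k$, the conditional mean of the label can be learned to squared error $\epsilon$ under every product distribution in time $(n/\epsilon)^{O(k^2)}$.*

*Proof.* The conditional mean is a read-once polynomial. On the cube, each $\partial_iF$ has one sign and magnitude at most 1. Thus $|C_i|\ge\mathrm{Inf}_i$, and Theorem 1 applies. ∎

For deterministic gates, rounding $h$ gives classification error at most $4E(h-F)^2$.

### 4.2 Reweighting

With other gates, an influential variable may have no covariance with the label. We first show that it belongs to a set that does. We then move that covariance onto the variable itself.

We need a way to produce prescribed means. Let $z$ have mean $b\in[1/2,1)$. Conjunction with a fresh copy of $z$ acts on means by $t\mapsto bt$, and disjunction with its negation acts by $t\mapsto1-b+bt$. The images of these two maps cover $[0,1]$. So a *chain* of $M$ such gates achieves any desired mean within $b^M$.

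**Lemma 2** *Under any product distribution, a formula $g$ with at most $n$ variables and variance at least $\gamma$ has $s_n(g)\ge\gamma\,2^{-\kappa(N)}$, where $N=\lceil100n^3/\gamma^2\rceil$.*

*Proof.* Let $M=\lceil10n^2/\gamma\rceil$. By (3), $s_n(g)\ge\gamma(3n)^{-n}$, which suffices if $\kappa(N)\ge M/2$.

Otherwise, replace each variable by a chain of $M$ uniform bits whose mean is within $2^{-M}$ of its own. The new formula has variance at least $\gamma/2$. An AND or an OR of at most $\lceil1/\gamma\rceil$ copies of it has mean in $[1/3,2/3]$ and at most $N$ variables. That formula has $s_N\ge2^{-\kappa(N)}$.

By (1) and (2), so does a single copy, and so does $g$ at the perturbed means. Restoring the means changes each $C_T$ by at most $2n2^{-M}\le2^{-\kappa(N)}/2$. ∎

**Lemma 3** *Suppose no subgate is XOR or its negation. If a formula $f$ has $\mathrm{Inf}_i(f)\ge\gamma$ under some product distribution, then some $T\ni i$ satisfies $n^{-|T|}|C_T(f)|\ge2^{-O(\kappa(N)\log N)}$, with $N=O(n^3/\gamma^2)$.*

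*Proof.* At a gate $G$ on the path from $i$ to the root, let $h$ be the input on the path, and let $\pi$ be the probability that $\partial_hG\ne0$. Then $\mathrm{Inf}_i(f)=v_i\prod\pi$.

The settings of the other inputs at which $\partial_hG$ is $+1$ are not adjacent to those at which it is $-1$, since adjacency would give a forbidden subgate. If both kinds occur, take a most probable setting of each. Walk from the first to a most probable setting overall, and then to the second, along shortest paths. Every setting visited is at least as probable as one of the endpoints, and one of them has $\partial_hG=0$. So the rarer sign has probability at most $2^k(1-\pi)$, and

$$|E\,\partial_hG|\ge1-K(1-\pi),\qquad K=2^{k+1}+1.$$

At gates with $1-\pi\le1/(2K)$, the right side is at least $\pi^{2K}$. There we choose $U=\{h\}$ in (1).

There are at most $2K\ln(1/\gamma)$ other gates. At each of them, (3) applied to $\partial_hG$ gives $U\ni h$ with

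$$|C_U(G)|\ge3^{-k}\pi\,\mathrm{Var}\,g_h\ge3^{-k}\gamma.$$

By (2), every input in $U$ has variance at least $3^{-k}\gamma$. For each $w\in U\setminus\{h\}$, take the set $T_w$ supplied by Lemma 2.

Let $T$ consist of $i$ and all these sets, and apply (1) along the path. The variable $i$ and the gates of the first kind contribute at least $\gamma^{2K}/n$ to $n^{-|T|}|C_T(f)|$. Each gate of the second kind contributes a factor at least $2^{-O(\kappa(N))}$. ∎

Perturbing a product distribution is a known way to expose uncorrelated variables (Hellerstein, et al., 2009; Kalai, et al., 2009). Our learner makes the perturbation itself. It draws independent $t_i$ uniformly from $[0,1/n]$ and gives example $x$ the weight $\prod_i(1+t_ix_i)\in[1,3]$. The result is the product distribution with means $q_i=p_i(1+t_i)/(1+p_it_i)$.

**Lemma 4** *With probability at least $9/10$, under $q$ we have $|C_i(f)|\ge n^{-20|T|}|C_T(f)|$ for all $T$ and all $i\in T$.*

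*Proof.* The variance of $x_j$ under $q$ is within a factor 2 of its original variance $v_j$, and $q_j$ has density at most $4n/v_j$. Hence $E|q_j-z|^{-1/2}\le6\sqrt{n/v_j}$ for every real $z$.

The polynomial $\partial_if(q)$ is multilinear in the $q_j$ with $j\in T\setminus\{i\}$. Its leading coefficient $\partial_Tf(q)$ does not depend on any coordinate in $T$. Condition on the other coordinates, and suppose that this coefficient is nonzero. Integrating one variable at a time gives

$$E\sqrt{|C_T|/|C_i|}\le(9\sqrt n)^{|T|}.$$

By Markov's inequality and a union bound, the failure probability is at most $\sum_{j\ge1}j(9n^{-8.5})^j<1/10$. ∎

**Theorem 2** *For every basis, formulas can be learned to error $\epsilon$ under every product distribution in time $2^{O(\kappa(N)\log N)}$, where $N=O(n^5/\epsilon^2)$.*

*Proof.* If XOR or its negation is a subgate, then parity shows that $\kappa(n)\ge n$, and learning the truth table suffices.

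Otherwise, reweight the examples. Lemmas 3 and 4 show that every variable of influence at least $\epsilon/(96n)$ under $q$ has covariance at least $\sigma=2^{-O(\kappa(N)\log N)}$ in magnitude. Influences and covariances are Lipschitz in $t$, so $O(\log(1/\sigma))$ bits of each $t_i$ are enough.

Theorem 1 gives squared error $\epsilon/12$ under $q$. After rounding, the classification error is at most $\epsilon/3$ under $q$ and at most $\epsilon$ under $p$. The learner need not know $\kappa$, since it can halve $\sigma$ until a hypothesis passes validation. ∎

## 5 Complexity

The same quantity gives a lower bound. The proof is the second-moment method for statistical queries (Blum, et al., 1994).

**Theorem 3** *Suppose an algorithm learns formulas over $\mathcal B$ on $4n^3$ uniform bits to error $1/4$, using $Q$ statistical queries of tolerance $\tau$. Then $1+Q/\tau^2=\Omega(4^{\kappa(n)})$.*

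*Proof.* Take a formula $f$ attaining $\kappa(n)$, with mean $\mu$. Obtain the target $f'$ by sending its variables to random distinct positions and negating each with probability $1/2$.

For any fixed function $\phi$, the random signs remove the cross terms in the Fourier expansion of the squared covariance. The Fourier coefficient of $f$ on $T$ has magnitude $2^{|T|}|C_T(f)|$, and $\binom nj/\binom{4n^3}j\le(4n^2)^{-j}$. Therefore

$$E_{f'}\,\mathrm{Cov}(f',\phi)^2\le s_n(f)^2E\phi^2=4^{-\kappa(n)}E\phi^2.$$

Answer each query as if the label were an independent bit with mean $\mu$. A query has the form $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le2$, so its answer is invalid with probability at most $4\cdot4^{-\kappa(n)}/\tau^2$.

These answers, and the hypothesis $h$ they produce, are independent of $f'$. The error of $h$ is at least $1/3-2\,\mathrm{Cov}(f',h)$. The success probability is thus at most $(4Q/\tau^2+576)\,4^{-\kappa(n)}$. ∎

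**Corollary 2** *For every basis, the following are equivalent:*

- *formulas can be learned from statistical queries under every product distribution, in time and inverse tolerance quasipolynomial in $n/\epsilon$;*
- *they can be learned to error $1/4$ under the uniform distribution, with unlimited computation, from quasipolynomially many statistical queries of inverse quasipolynomial tolerance;*
- *$\kappa(n)$ is polylogarithmic in $n$.*

## 6 Evaluation of particular bases

We now bound $\kappa$ by inspecting single gates.

**Definition 3 (Index)** *Consider all subgates $G$ with at least two relevant inputs, and all vectors $p$ of input means in $(0,1)$. The index of $\mathcal B$ is the least number of inputs having nonzero covariance with $G$, capped at 2. A silent fixed point is such a pair $(G,p)$ with an input $h$ such that $G(p)=p_h$ and every other input has zero covariance with $G$.*

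Both notions are decidable, since they are given by finitely many polynomial conditions.

**Theorem 4**

*(a) If the index is 2, then $\kappa(n)=O(\log n)$, and learning takes time $(n/\epsilon)^{O(\log(n/\epsilon))}$.*

*(b) If the index is at least 1, then $\kappa(n)\le2^{O(\sqrt{\log n})}$.*

*(c) If the index is 0, or there is a silent fixed point, then $\kappa(n)\ge2^{\Omega(\sqrt{\log n})}$.*

### 6.1 Bases that preserve signal

For a nonconstant subgate at interior means, put $b_U=|C_U(G)|/\mathrm{Var}\,G$. For a single input $u$,

$$b_u=|\Pr(y_u=1\mid G=1)-\Pr(y_u=1\mid G=0)|.$$

Call $\ell_h=1-b_h$ the *loss* at input $h$.

**Lemma 5** *If the index is at least 1, then (i) $\max_ub_u\ge c$, and (ii) $\max_{\emptyset\ne U\not\ni h}b_U\ge c\,\ell_h^K$. If the index is 2, then (iii) $\max_{u\ne h}b_u\ge c\,\ell_h^K$.*

*Proof.* Take a convergent sequence of mean vectors. Call an input *rare* if its mean tends to 0 or 1, and negate inputs so that these limits are 0. Let $G_0$ be $G$ with the rare inputs set to 0. We show that the left side of (i) cannot tend to zero, and that $\ell_h\to0$ whenever the left side of (ii) or (iii) does.

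Suppose $G_0$ is constant, say 0. Then $G=1$ forces some rare input to equal 1, and $b_u=\Pr(y_u=1\mid G=1)+o(1)$ for rare $u$. So the $b_u$ sum to at least $1-o(1)$, and all three assertions follow.

Suppose $G_0$ is nonconstant. For sets of inputs that are not rare, the $b_U$ converge to those of $G_0$. The assertion for (i) follows from the index. For (iii), the index forces $G_0$ to be $y_h$ or its negation, so $\ell_h\to0$.

For (ii), the expectation of $G_0$ given all inputs except $h$ must be constant. This constant is strictly between 0 and 1, so $\partial_hG_0$ never vanishes. XOR and its negation have no correlated input at uniform means, so they are not subgates. Hence $\partial_hG_0$ has constant sign, and again $G_0$ is $y_h$ or its negation.

This proves (i). It also shows that the infimum of the left side of (ii) or (iii), subject to $\ell_h\ge\delta$, is positive. The infimum is a semialgebraic function of $\delta$. A positive semialgebraic function is bounded below by a power of $\delta$ near zero (Bochnak, et al., 1998, Section 2.6). ∎

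*Proof of Theorem 4(a).* Let $\lambda(f)=\max_i|C_i(f)|/\mathrm{Var}\,f$. By (1), $\lambda(f)\ge b_u\lambda(g_u)$ for each input $u$ of the top gate. We prove by induction that $\lambda(f)\ge m^{-K'}$ for formulas with $m$ variables.

Walk down from the root, always taking a largest child, and multiply the values $b_h$ along the way. If a leaf is reached with product at least $1/2$, we are done. Otherwise, stop when the product first falls below $1/2$. The losses so far sum to at least $1/2$.

The subtrees off the walk are disjoint. So some gate, with $j\ge1$ variables under its other inputs, has loss at least $j/(2m)$. Leave the walk there by Lemma 5(iii), entering a child with $m'\le\min(j,m/2)$ variables. Then

$$\lambda(f)\ge\tfrac c2\,(m'/2m)^K(m')^{-K'}\ge m^{-K'}$$

for a sufficiently large constant $K'$. Thus $\kappa(n)=O(\log n)$, and Theorem 2 gives the running time. ∎

*Proof of Theorem 4(b).* Now let $\lambda(f)=s_n(f)/\mathrm{Var}\,f$. By (1), $\lambda(f)\ge b_U\prod_{u\in U}\lambda(g_u)$. Let $\Lambda(m)$ be the largest value of $\log(1/\lambda)$ for nonconstant formulas on at most $m$ uniform bits, and let $L=2^{\sqrt{\log_2 n}}$.

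Walk down from the root, always taking the input with the largest $b_h$. Stop at a leaf, or when the total loss exceeds $L+1$. By Lemma 5(i), the product of the $b_h$ is at least $2^{-O(L)}$. If a leaf is reached, then $\lambda\ge2^{-O(L)}/n$.

Otherwise, fewer than $L$ gates have more than $m/L$ variables under their other inputs. The remaining gates have total loss at least 1, so one of them has loss at least $1/n$. Lemma 5(ii) at that gate gives

$$\Lambda(m)\le O(L+\log n)+k\,\Lambda(m/L).$$

The recursion has depth $O(\sqrt{\log n})$. ∎

### 6.2 Bases that destroy signal

*Proof of Theorem 4(c).* Let $(G,p)$ witness the hypothesis, and put $\eta(f)=\max_{T\ne\emptyset}|C_T(f)|$ under the uniform distribution. Suppose $f$ has $\eta(f)\le\eta\le2^{-k-1}$ and mean bounded away from 0 and 1 by a fixed constant.

Let $M=\lceil K\log(1/\eta)\rceil$. Chains of $M$ copies of $f$ give formulas $A_u$ whose means are within $\delta=2^{-\Omega(M)}$ of the $p_u$. By (1), $\eta(A_u)\le\eta$.

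If all covariances of $G$ vanish at $p$, take $f'=G(A_1,A_2,\dots)$. In (1), singleton sets $U$ contribute $O(\delta)$ and larger sets contribute at most $2^k\eta^2$.

For a silent fixed point, say with $h=1$, take $h_0=A_1$ and $h_j=G(h_{j-1},A_2,\dots)$, using fresh copies at each step. For $j\le M$, all input means stay within $O(M\delta)$ of $p$. Since $G$ has another relevant input, $|\partial_1G|\le\rho<1$ near $p$. Inductively $\eta(h_j)\le\eta$, and

$$\eta(h_j)\le\max\{\rho\,\eta(h_{j-1}),\;O(M\delta),\;2^k\eta^2\}.$$

Take $f'=h_M$.

In either case, for large $K$ we have $\eta(f')\le2^k\eta^2$. The mean of $f'$ is close to $G(p)$, and the size has grown by a factor $O(M^2)$.

Begin with a balanced read-once DNF whose influences are small enough that $\eta\le2^{-k-1}$. After $r$ rounds, $\eta\le2^{-2^r}$ and the size is $2^{O(r^2)}$. A final chain of constant length brings the mean into $[1/3,2/3]$. ∎

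**Corollary 3** *Let $\mathcal B$ have fan-in at most three. If some subgate is XOR or three-input not-all-equal, up to negations of inputs and output, then statistical query learning requires $Q/\tau^2\ge\exp(2^{\Omega(\sqrt{\log n})})$. Otherwise, learning takes time $(n/\epsilon)^{O(\log(n/\epsilon))}$.*

*Proof.* Both named gates have no correlated input at uniform means, so Theorems 3 and 4(c) apply.

Suppose neither occurs. Every relevant input of a unate subgate is correlated with it. In a subgate that is not unate, some $\partial_hG$ takes the values $+1$ and $-1$ at opposite corners of a square, and vanishes at the other two corners. If $G$ takes the same constant value at those two corners, it is not-all-equal up to negations. Otherwise it is a multiplexer up to negations, and its two data inputs are always correlated with it. So the index is 2. ∎

### 6.3 A basis of intermediate complexity

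**Theorem 5** *Some basis has index 1 and a silent fixed point. For error $1/4$, its learning time and statistical query complexity are $\exp(2^{\Theta(\sqrt{\log n})})$ in the statistical query model.*

*Proof.* For an event $X$, let $\Delta(X)=E[x\mid X]-p$. We construct two disjoint events with the same $\Delta$. Start with the following disjoint events on six bits:

$$X_0=\{x_1\ge x_2\ge\dots\ge x_6\},\qquad Y_0=x_1\bar x_6\,(\bar x_2x_3\vee\bar x_4x_5).$$

Let $(w_0,\dots,w_6)=(w_0,\alpha s,s,\beta s,s,\alpha s,w_0)$ sum to 1, and set $p_i=w_i/(w_{i-1}+w_i)$. Given $X_0$, the number of ones has distribution $w$. Put

$$a=\frac{\alpha\beta}{(1+\alpha)(1+\beta)},\qquad\theta=\frac{1-a}{2-a}.$$

The distribution and both events are invariant under $x_i\leftrightarrow1-x_{7-i}$. So the equation $\Delta(X_0)=\lambda\Delta(Y_0)$ reduces to its first three coordinates, which read

$$\lambda=\frac{1+\beta s}2+s,\qquad\alpha=\frac1\lambda-1-\theta,\qquad\beta=\frac{2(1-\lambda\theta)}{1-\beta s}-1.$$

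At $s=0$, the last two right sides both equal $1/(2-a)$. They define a contraction of $[0,1]^2$ into its interior, and this remains true for small $s$. Hence there is a continuous family of solutions for $0<s\le s_0$. As $s\to0$, we have $\lambda\to1/2$, and both $\xi=\Pr(X_0)$ and $\zeta=\Pr(Y_0)$ tend to zero.

On $4m^2$ independent blocks, define the disjoint events

$$X=\bigwedge_{i\le4m}\bigvee_{j\le m}X_0(x^{ij}),\qquad Y=\bigvee_{i\le4m}\bigwedge_{j\le m}Y_0(x^{ij}).$$

A conjunction leaves $\Delta$ unchanged on each block. A disjunction of $r$ independent copies of an event of probability $z$ multiplies it by

$$\phi_r(z)=\frac{z(1-z)^{r-1}}{1-(1-z)^r}\in\big[(1-z)^{r-1}/r,\;(1-z)^{r-1}\big].$$

Thus $\Delta(X)=\Delta(Y)$ when $\lambda\phi_m(\xi)=\phi_{4m}(\zeta^m)$. As $s\to0$, the two sides tend to $1/(2m)$ and $1/(4m)$. At $s_0$, the left side is the smaller once $m$ is large. Fix such an $m$, and an intermediate $s$ at which the sides agree.

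Let $G(y,x)=Y\vee(y\wedge\neg X)$, and give $y$ the mean $t=\Pr(Y)/(\Pr(X)+\Pr(Y))$. Then $EG=t$, and

$$\mathrm{Cov}(G,x)=(1-t)\Pr(Y)\Delta(Y)-t\Pr(X)\Delta(X)=0.$$

This is a silent fixed point, and it shows that the index is at most 1.

It remains to check that every nonconstant subgate of $G$ is increasing or decreasing in some relevant input, which is then correlated with it. If $y$ is relevant, it serves. Otherwise the subgate is a restriction of $Y$, which is unate, or of $\neg X$.

Since $X$ is a monotone combination of copies of $X_0$ on disjoint blocks, it suffices to consider a nonconstant restriction of $X_0$. Such a restriction either forces the value of a free variable, which then serves, or is a shorter chain of inequalities, whose first variable serves.

So the basis consisting of $G$, AND, OR, NOT and the constants has index 1. Theorems 2, 3 and 4 complete the proof. ∎

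## 7 Future Work

Three limitations remain. First, the logarithmic factor in Theorem 2 leaves open whether bases of index 2 that are not unate, such as the multiplexer, can be learned in polynomial time. Second, Corollary 2 applies to every basis, but Theorem 4 does not decide it for bases of index 1 without a silent fixed point. We do not know a finite test for those. Finally, the lower bounds concern statistical queries. Whether formulas over not-all-equal gates resist every efficient learner, under a standard cryptographic assumption, is a separate question.

## References

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bshouty, N., Hancock, T. and Hellerstein, L. (1995). Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences* 50.

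ten Cate, B. (2026). Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.

Dalmau, V. (1999). Boolean formulas are hard to learn for most gate bases. *ALT*.

Goldman, S., Kearns, M. and Schapire, R. (1993). Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing* 22.

Hellerstein, L., Rosell, B., Bach, E., Ray, S. and Page, D. (2009). Exploiting product distributions to identify relevant variables of correlation immune functions. *Journal of Machine Learning Research* 10.

Kalai, A., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.

Kearns, M., Li, M., Pitt, L. and Valiant, L. (1987). On the learnability of Boolean formulae. *STOC*.

Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM* 41.

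Malach, E. and Shalev-Shwartz, S. (2019). Learning Boolean circuits with neural networks. arXiv:1910.11923.

Marchand, M. and Hadjifaradji, S. (1995). Strong unimodality and exact learning of constant depth μ-perceptron networks. *NIPS*.

Schapire, R. (1994). Learning probabilistic read-once formulas on product distributions. *Machine Learning* 14.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2003). Learning measurement models for unobserved variables. *UAI*.
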